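# Simultaneous feedback stabilization of parabolic coupled systems and the obstruction of distinct diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parabolic equations with diffusion coefficients $\eta_0,\beta_0>0$ are coupled by a bounded real matrix and controlled from an open set whose complement contains a ball. We ask whether one linear time-invariant feedback can stabilize the system for all couplings with a given bound. In dimension $n\ge2$ with $\eta_0\ne\beta_0$, we prove that this is impossible once the bound is large, whatever the gain and the order of the controller, and even if both equations are controlled. More precisely, if such a feedback gives a constant-coefficient system a sufficiently large decay rate $\omega$, then a real time-independent change of the coupling, of size at most $e^{-\omega^{1/4}}$, destroys this rate. Both hypotheses are necessary. If $n=1$ or $\eta_0=\beta_0$, one finite dimensional controller acting in the first equation gives any prescribed rate to all couplings with a given bound whose lower left entry equals one on the control region.

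**2020 MSC:** 35K40, 93D15, 93D09, 35B60

**Keywords.** Parabolic coupled system, Simultaneous stabilization, Robustness, Carleman weights

## 1. Introduction

### 1.1. Model problem

Let $\Omega\subset\mathbb R^n$ be a bounded connected open set of class $C^2$, and let $\mathcal O\subset\Omega$ be open and non-empty. In $\mathbf H=L^2(\Omega)^2$ we consider
$$
\mathbf Y_t=\mathsf D\Delta\mathbf Y+\mathsf C(x)\mathbf Y+\chi_{\mathcal O}\mathbf U,\qquad \mathbf Y|_{\partial\Omega}=0. \tag{1.1}
$$
Here $\mathsf D=\operatorname{diag}(d_1,d_2)$ with $d_1=\eta_0>0$ and $d_2=\beta_0>0$, and $\mathsf C=(c_{ij})\in L^\infty(\Omega;\mathbb R^{2\times2})$.

Akram, Mitra, Nataraj and Ramaswamy [1] treat constant $\mathsf C$ with $c_{21}=1$ and $\mathbf U=(u,0)$. They obtain every decay rate by a Riccati feedback and show that a feedback computed from a fine finite element model also stabilizes the system. In applications, $\mathsf C$ is the Jacobian of the reaction terms at a steady state and is known only approximately. We study whether fast stabilization survives this second kind of model error.

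**Definition 1.1 (controller).** A *controller* is a system
$$
\xi'=\mathbf F\xi+\mathbf N\mathbf Y,\qquad \mathbf U=\mathbf K_1\mathbf Y+\mathbf K_2\xi,
$$
where $\mathbf F$ generates a strongly continuous semigroup on a real Hilbert space $X$, and $\mathbf N,\mathbf K_1,\mathbf K_2$ are bounded real operators. Let $\mathbb A_{\mathsf C}$ be the complexified closed-loop generator on $\mathbf H\times X$. The controller *stabilizes $\mathsf C$ with decay $-\omega$* if $\sup_{t\ge0}e^{\omega t}\|e^{t\mathbb A_{\mathsf C}}\|<\infty$.

Static state feedback is the case $X=\{0\}$. Set
$$
\mathcal C_M=\{\mathsf C\in L^\infty(\Omega;\mathbb R^{2\times2}):\ \|\mathsf C\|_\infty\le M,\ c_{21}=1\text{ on }\mathcal O\}.
$$

### 1.2. Literature survey

Every system in $\mathcal C_M$ is null controllable with one control, for all $\eta_0,\beta_0$ [7]. Each is therefore stabilizable at any rate by a feedback depending on $\mathsf C$. Constructive designs for known couplings and distinct diffusions are given in [10].

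For scalar equations, [17, 18] obtain the rate $\omega$ with overshoot $e^{C\sqrt\omega}$. As observed in [18], such a bound gives robustness under exponentially small perturbations. It does not decide whether another feedback tolerates larger ones. The explicit feedbacks in [11] use only a bound on the lower order terms, but their actuators are spread over the domain.

In finite dimensions, obstructions to simultaneous stabilization are classical [2]; see also [14]. We know of no earlier obstruction caused by the inequality of diffusion coefficients.

### 1.3. Methodology and contributions

We determine exactly when all the classes $\mathcal C_M$ are simultaneously stabilizable. The main part is the impossibility result. Its difficulty is that no bound on the controller is available.

Away from $\mathcal O$, the closed-loop resolvent is a fundamental solution $G(s;x,y)$, holomorphic in $s$. We show that robustness forces an approximate inequality
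$$
\log|G(s;x,y)|\le\psi_s(x)-\psi_s(y),
$$
with one weight for both components. After rescaling, $\nabla\psi_s$ becomes the real part of a holomorphic vector $Z(s)$. A residue argument shows that the sets $\{\xi\in\mathbb R^n:d_i(Z(s)+i\xi)^2=s\}$, $i=1,2$, cannot move with $s$. This is incompatible with $n\ge2$ and $d_1\ne d_2$.

Several ingredients have classical models. The weights are analogues of Doyle's diagonal scalings [5], and their derivation from cycle products is modelled on Rump's matrix results [13]. Their differential inequality is Hörmander's necessary condition for Carleman estimates [8], which we put in weak form as in [9]. The choice of scales adapts Borel's growth lemma and Zalcman's rescaling [19]. The converse combines Runge's pole pushing with high-gain disturbance rejection.

### 1.4. Organisation

Section 2 states the results. Section 3 studies the closed-loop kernel, Section 4 constructs the weights, and Section 5 proves their rigidity. The obstruction is established in Section 6 and the converse in Section 7.

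### 1.5. Notations

The mean of $f$ over $E$ is $\langle f\rangle_E$, and $f^\pm=\max(\pm f,0)$. The spectral radius is $\operatorname{spr}$. Products $\zeta\cdot\zeta'$ and $\zeta^2$ in $\mathbb C^n$ are bilinear. In Sections 3–6, $\omega$ is large, and $C,c>0$ are independent of $\omega$ and of the controller. Constants depending on them are written $C_{\mathbb A}$.

## 2. Main results

**Theorem 2.1 (obstruction).** *Let $n\ge2$ and $\eta_0\neq\beta_0$. Let $\mathsf C_0$ be a constant real matrix and $\mathcal B\subset\Omega\setminus\overline{\mathcal O}$ a ball. There is $\omega_*>0$ with the following property. If $\omega\ge\omega_*$ and a controller stabilizes $\mathsf C_0$ with decay $-\omega$, then there is $\mathsf V\in L^\infty(\Omega;\mathbb R^{2\times2})$, supported in $\mathcal B$, such that*
$$
\|\mathsf V\|_\infty\le e^{-\omega^{1/4}}
$$
*and $\mathbb A_{\mathsf C_0+\mathsf V}$ has an eigenvalue with real part greater than $-5\omega/8$.*

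**Theorem 2.2 (simultaneous stabilization).** *Let $n=1$ or $\eta_0=\beta_0$. For all $M,\omega>0$, there is a controller with $\dim X<\infty$, finite rank operators and $\mathbf U=(u,0)$ that stabilizes every $\mathsf C\in\mathcal C_M$ with decay $-\omega$.*

**Corollary 2.3 (dichotomy).** *Assume $\Omega\setminus\overline{\mathcal O}\neq\emptyset$. Every class $\mathcal C_M$ admits a common exponentially stabilizing controller if and only if $n=1$ or $\eta_0=\beta_0$.*

*Proof.* Sufficiency is Theorem 2.2. For necessity, take $\mathsf C_0=\begin{pmatrix}0&0\\1&0\end{pmatrix}$ and $M=\omega_*+2$. A common controller would stabilize all $\mathsf C_0+\omega_*I+\mathsf V$ with $\mathsf V$ as in Theorem 2.1. Replacing $\mathbf F$ by $\mathbf F-\omega_*$ contradicts that theorem. ∎

**Remark 2.4.** Theorem 2.1 applies to the system of [1] when $n\ge2$, $\eta_0\ne\beta_0$ and $\Omega\setminus\overline{\mathcal O}\ne\emptyset$. If its coupling is known within $\varepsilon\le1/2$ in $L^\infty$, no controller guarantees a rate above $C\log^4(1/\varepsilon)$. We do not claim that the exponent $4$ is optimal. Nonlinear and time-varying controllers are not covered.

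## 3. The closed-loop kernel

Until the end of Section 6, assume that Theorem 2.1 fails for arbitrarily large $\omega$. A translation and a dilation, which multiplies $\mathsf D$ by a constant, give $\mathcal B=B(0,2)$. Put $B=B(0,1)$.

### 3.1. Reduction

On the half-strip $\{\Re z>-\frac14,\ |\Im z|<\frac14\}$, define
$$
s(z)=\omega\Big(-\frac12+\frac{1+i}8(e^z-1)\Big),\qquad t(z)=\omega e^{\Re z}.
$$
Then $s(0)=-\omega/2$ and $\Re s>-5\omega/8$. Also $|s|\asymp|s'|\asymp t$, because $s$ vanishes only when $e^z=3-2i$.

For $f\in L^2(B)^2$, let $G(z)f$ be the $\mathbf H$-component of $(s(z)-\mathbb A_{\mathsf C_0})^{-1}(\mathsf Df,0)$. The operator $G(z)$ is holomorphic and bounded by $C_{\mathbb A}$, and $G(0)$ is real. In $\mathcal B$,
$$
(\mathsf L-\Delta)Gf=f,\qquad \mathsf L=\mathsf D^{-1}(s-\mathsf C_0).
$$
A nonzero solution of $f=\mathsf VGf$ gives an eigenvector of $\mathbb A_{\mathsf C_0+\mathsf{DV}}$. Hence, with $\varepsilon=e^{-\omega^{1/4}}/|\mathsf D|$,
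$$
I-\mathsf VG(z)\text{ is injective for all }z\text{ and all real }\mathsf V\text{ supported in }B\text{ with }\|\mathsf V\|_\infty\le\varepsilon. \tag{3.1}
$$

The matrix $\mathsf L$ has holomorphic simple eigenvalues $\kappa_i=s/d_i+O(1)$, with bounded holomorphic spectral projections $\mathsf P_i$. Choose the branches of $\sqrt{\kappa_i}$ with positive real part for large $\Re z$. The Bessel kernels give a holomorphic fundamental matrix $\Gamma$ of $\mathsf L-\Delta$ with
$$
|\Gamma(z;x)|\le C|x|^{1-n}e^{C\sqrt t|x|},\qquad |x|\le3. \tag{3.2}
$$
For large $\Re z$, the exponential factor can be omitted.

The operator $H=G-\Gamma*$ takes values in solutions of the homogeneous equation. By interior estimates and local power series expansions, it has a kernel $H(z;x,y)$. For almost every $y$, this kernel is holomorphic in $z$ and solves $(\mathsf L-\Delta_x)H=0$. Moreover,
$$
\sup_{|x|\le3/2}\|H(z;x,\cdot)\|_{L^2(B)}\le C_{\mathbb A}t(z)^{C}. \tag{3.3}
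$$
We write $G(z;x,y)=\Gamma(z;x-y)+H(z;x,y)$.

### 3.2. Estimates for solutions

**Lemma 3.1 (logarithmic estimates).** *Let $(\mathsf L-\Delta)\phi=0$ in $B(x_0,2r)$, and put $\Lambda=1+r\sqrt t$.*

(a) *$\phi$ extends holomorphically to the complex $cr$-neighbourhood of $B(x_0,r)$, with bound $e^{C\Lambda}\sup|\phi|$.*

(b) *If $\log|\phi|\le A$ on $B(x_0,2r)$ and $\sup_{B(x_0,r)}\log|\phi|\ge A-D$, then*
$$
|\{x\in B(x_0,r):\log|\phi|<A-\lambda(D+\Lambda)\}|\le Ce^{-\lambda/C}r^n\qquad(\lambda>0).
$$

(c) *For every real $A$,*
$$
\sup_{B(x_0,r)}\log|\phi|\le A+C\langle(\log|\phi|-A)^+\rangle_{B(x_0,2r)}+C\Lambda.
$$

*Proof.* The function $\cos(x_{n+1}\sqrt{\mathsf L})\phi(x)$ is harmonic in $n+1$ variables, which gives (a). For (b), apply Cartan's lower estimate [12, Lecture 11] on each line through a maximum point in $\overline{B(x_0,r)}$, and integrate in polar coordinates.

For (c), take $A=0$ and maximize $\varrho(x)^n\log^+|\phi(x)|$ over $B(x_0,3r/2)$, where $\varrho$ is the distance to the boundary of that ball. Let $x_1$ be a maximum point, $\varrho_1=\varrho(x_1)$ and $A_1=\log^+|\phi(x_1)|$. We may assume $A_1>0$. For small $\theta$, we have $\log|\phi|\le(1+C\theta)A_1$ on $B(x_1,2\theta\varrho_1)$. Fixing $\theta$ small, (b) gives $\log|\phi|\ge A_1/2-C\Lambda$ on half of $B(x_1,\theta\varrho_1)$. Thus $\varrho_1^nA_1\le C\int\log^+|\phi|+C\Lambda r^n$. ∎

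Part (b) propagates along chains of overlapping balls, with $D+\Lambda$ multiplied by a constant at each step. It applies on annuli because $n\ge2$.

**Lemma 3.2 (lower bounds for the kernel).**

(a) *For $\varrho\le1/4$,* $\ \sup_{\varrho\le|x-y|\le2\varrho}|G(z;x,y)|\ge \varrho^{2-n}e^{-C(1+\varrho\sqrt t)}$.

(b) *Let $B^-\subset B^+\subset B$ be balls centred at $0$, with radii at least $1/2$ and differing by $\mu$. Let $y\in B^-$, and suppose $\log|H(z;\cdot,y)|\le\Theta$ on $B^+$, where $\Theta\ge\sqrt t$. Then, for $1\le\lambda\le\Theta$,*
$$
|\{x\in B^-:\log|G(z;x,y)|<-\lambda e^{C/\mu}\Theta\}|\le Ce^{-\lambda}.
$$

*Proof.* For (a), test $(\mathsf L-\Delta)G=\delta_yI$ with $\chi(x)\cosh((x-y)_1\sqrt{\mathsf L})$, where $\nabla\chi$ is supported in the annulus.

For (b), discard $B(y,e^{-\Theta})$. Elsewhere $\log|G|\le C\Theta$. Apply (a) and Lemma 3.1(b) on each dyadic annulus about $y$ of radius at most $\mu/8$. The rest of $B^-$ is reached by chains of $O(1/\mu)$ balls of radius $c\mu$. ∎

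### 3.3. A sequence of scales

Fix $a=10^{-4}$ and $b=10^{-2}$. For $k\ge0$, set
$$
T_0=2\sqrt\omega,\qquad T_{k+1}=T_k^{1+a},\qquad \alpha_k=\frac14-\frac1{8(k+1)},\qquad B_k=B(0,4\alpha_k),
$$
$$
\mathcal R_k=\{\Re z>-\alpha_k,\ |\Im z|<\alpha_k,\ t(z)<T_k^2\}.
$$
Consecutive domains are separated by at least $c\mu_k$, where $\mu_k=(k+1)^{-2}$. Uniformly in $k$,
$$
e^{C/\mu_k}=T_k^{o(1)}\quad\text{as }\omega\to\infty. \tag{3.4}
$$
Define
$$
h_k(y)=\sup_{z\in\mathcal R_k,\ x\in B_k}\log^+|H(z;x,y)|,\qquad E_k=\{y\in B_k:h_k(y)\le T_{k+1}\}.
$$

**Property $(\mathcal P_k)$.** $\ |B_k\setminus E_k|\le T_k^{-b}$.

By (3.3) and mean value estimates, $\int_Be^{2h_k}\le C_{\mathbb A}e^{CT_k}$. So $(\mathcal P_k)$ holds for all large $k$. Let $k_0$ be the largest index for which it fails, and let $k_0=0$ if there is none. No bound on $k_0$ is assumed.

## 4. Construction of weights

In Subsections 4.1 and 4.2, fix $k>k_0$ and put
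$$
\Theta=2T_{k+1},\qquad m=\lfloor\Theta^{0.1}\rfloor,\qquad \delta=e^{-\sqrt\Theta}.
$$

### 4.1. Cycles and destabilizing couplings

Let $Q_1,\dots,Q_m$ be cubes of side $\delta$ that meet $B_{k-1}$ and have mutual distances at least $\sqrt\delta$. Set $\widetilde G=H$ when $x,y$ lie in the same cube, and $\widetilde G=G$ otherwise.

For $y\in E_k\cap\bigcup Q_i$ and $z\in\mathcal R_k$, the function $\widetilde G(z;\cdot,y)$ on $Q_l$ extends to a solution bounded by $e^\Theta$ on a concentric ball of radius $\sqrt\delta/2$. Lemma 3.1(a) and Taylor's formula give:
$$
\widetilde G(z;\cdot,y)\text{ is within }e^{-4m\Theta}\text{ in }C^1(Q_l)\text{ of a polynomial of degree }\nu=\lceil10m\sqrt\Theta\rceil. \tag{4.1}
$$

Let $S_i\subset Q_i\cap E_k$ satisfy $|S_i|\ge e^{-\Theta^{0.15}}|Q_i|$, and put $S=\bigcup S_i$. Call these sets *regular at $z$* if there are numbers $\gamma_{li}\le e^\Theta$ such that
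$$
e^{-1}\gamma_{li}\le\max\Big(e^{-2m\Theta},\ \sup_{Q_l}|\widetilde G(z;\cdot,y)|\Big)\le\gamma_{li}\qquad(y\in S_i).
$$
Let $\lambda(z)$ be the largest geometric mean of the $\gamma_{li}$ along a cycle, loops included. A block comparison with a non-negative matrix gives
$$
\operatorname{spr}(\mathsf VG(z))\le m(\lambda(z)+C)\|\mathsf V\|_\infty\quad\text{if }\mathsf V=0\text{ outside }S. \tag{4.2}
$$

**Lemma 4.1 (a large cycle destabilizes).** *If the sets are regular at $z$ and $\lambda=\lambda(z)\ge e^{\Theta^{0.85}}$, there is $\mathsf V$, vanishing outside $S$, with $\|\mathsf V\|_\infty\le e^{\Theta^{0.85}}/\lambda$ and $I-\mathsf VG(z)$ not injective. For $z=0$, it can be taken real.*

*Proof.* Label a maximizing simple cycle $1\to2\to\dots\to\ell\to1$. If it is a loop, traverse it twice. Define $w_1=1$ and $w_{i+1}=\gamma_{i+1,i}w_i/\lambda$. Closing a chord by an arc of the cycle gives
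$$
\gamma_{li}w_i\le\lambda w_l. \tag{4.3}
$$
Every link satisfies $\gamma_{i+1,i}\ge e^{-m\Theta}$, since the product of the links is at least one.

Put $\eta=e^{-\Theta^{0.8}}$. The Remez inequality [3] states that a polynomial of degree $\nu$ is at most $\eta'$ times its maximum modulus on a fraction at most $C\eta'^{1/\nu}$ of a cube. With (4.1), for each $y\in S_i$ it gives
$$
|\widetilde G(x,y)|\ge\eta\gamma_{i+1,i} \tag{4.4}
$$
outside a fraction $e^{-c\Theta^{0.2}}$ of the points $x\in S_{i+1}$.

Divide the cubes into congruent subcubes of side between $\eta^2/2$ and $\eta^2$. Choose $x_i\in S_i$ independently and uniformly. Let $q_i$ be the part of $S_i$ in the subcube containing $x_i$. A uniform point of this random set is uniform in $S_i$ and independent of $x_{i+1}$. A union bound therefore gives a choice such that, for all $i$, we have $|q_i|\ge\eta^{2n+1}$ and (4.4) holds at $x_{i+1}$ for half of the points $y\in q_i$.

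Take the sign of the real or imaginary part of a suitable entry of $\widetilde G(x_{i+1},\cdot)$. This yields a real vector function $g_i$ on $q_i$ with
$$
|g_i|\le|q_i|^{-1},\qquad |\widetilde Gg_i(x_{i+1})|\ge c\eta\gamma_{i+1,i}.
$$
Let $g=\sum\theta_iw_ig_i$, with independent $\theta_i$ uniform in $[-1,1]$. For vectors $v$ and $v'\ne0$, the inequality $|v+\theta_iv'|\le|v'|/(2m)$ has probability at most $1/(2m)$. So some choice satisfies $|\widetilde Gg(x_l)|\ge c\eta\lambda w_l/m$ for every $l$.

By (4.1), Markov's polynomial inequality and (4.3), the oscillation of $\widetilde Gg$ on $q_l$ is at most $Cm\eta^2\delta^{-2}\lambda w_l$. On $Q_l$ we also have
$$
|g|+|(G-\widetilde G)g|\le C\eta^{-2n-1}w_l.
$$
Both bounds are negligible compared with $\eta\lambda w_l/m$. Hence $|g|\le e^{\Theta^{0.85}}\lambda^{-1}|Gg|$. Take $\mathsf V=g(Gg)^*/|Gg|^2$ on $\bigcup q_l$, and zero elsewhere. ∎

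The next lemma allows us to work with real couplings at non-real frequencies.

**Lemma 4.2 (cycle bound).** *If $z\in\overline{\mathcal R_{k-1}}$ and the sets are regular at both $0$ and $z$, then $\lambda(z)\le e^{\Theta^{0.9}}$.*

*Proof.* Lemma 4.1 and (3.1) give $\lambda(0)\le e^{\Theta^{0.85}}/\varepsilon$. Let $\mathsf V$ be real and zero outside $S$, with $\|\mathsf V\|_\infty\le\varepsilon$. Consider $\mathsf T(z')=\mathsf VG(z')$ on $L^2(S)^2$ for $z'\in\mathcal R_k$. By (3.1), its eigenvalues $\zeta_j$ lie in
$$
\mathcal U=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big).
$$

Let $p=2n+2$. Kernels on $S\times S$ bounded by $C|x-y|^{1-n}$ have bounded Schatten $p$-norm, since their $p$-fold iterates are bounded. By (4.1), $\mathsf T$ is the sum of such an operator and an operator of rank at most $\Theta^C$ and norm at most $e^{2\Theta}$. Weyl's inequalities [15] give
$$
\sum_j\min(1,|\zeta_j|^p)\le C\sum_j\log(1+|\zeta_j|^p)\le\Theta^C. \tag{4.5}
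$$

Let $\Phi$ map $\mathcal U$ conformally onto the unit disc, with $\Phi(0)=0$. Choose a polynomial $\Pi$ so that
$$
f(\zeta)=(1-\zeta^2)^{1/4}-\Pi(\Phi(\zeta))
$$
vanishes to order $p$ at zero. On $\mathcal U$ we have $|f|\le C(1+|\zeta|)^{1/2}$ and $\Re f\ge\frac12|\zeta|^{1/2}-C$.

By the holomorphic functional calculus and Lidskii's theorem [15], $\sum f(\zeta_j)=\operatorname{tr}f(\mathsf T)$ is holomorphic in $z'$. By (4.5), its real part plus a suitable $\Theta^C$ is positive and dominates $\frac12\operatorname{spr}(\mathsf T)^{1/2}$. The rectangle $\mathcal R_k$ has length $O(\log\Theta)$. Harnack's inequality and (4.2) thus yield
$$
\operatorname{spr}\mathsf T(z)\le\Theta^C(1+\operatorname{spr}\mathsf T(0))\le e^{2\Theta^{0.85}}. \tag{4.6}
$$

For complex $\mathsf V$, the matrix $\frac12(\mathsf V+\zeta^2\overline{\mathsf V})$ equals $\zeta\Re(\bar\zeta\mathsf V)$ when $|\zeta|=1$. The spectral radius of a holomorphic family is subharmonic [16]. So (4.6) holds for complex $\mathsf V$ with an extra factor $2$. Apply Lemma 4.1 at $z$ and use $\varepsilon\ge e^{-\Theta^{0.6}}$. ∎

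### 4.2. A weight at one frequency

**Proposition 4.3 (weight).** *For $z\in\overline{\mathcal R_{k-1}}$, there is a measurable $\psi:B_{k-1}\to[0,2\Theta^{1+a}]$ with*
$$
\int_{E_k\cap B_{k-1}}\int_{B_{k-1}}\big(\log|G(z;x,y)|-\psi(x)+\psi(y)\big)^+dx\,dy<\Theta^{0.91}. \tag{4.7}
$$

*Proof.* Put $L=\Theta^{1+a}$. Choose $y_1,\dots,y_m$ independently and uniformly in $E=E_k\cap B_{k-1}$. Let $Q_i$ be the cube of a fixed $\delta$-grid containing $y_i$.

Partition $Q_i\cap E$ according to the integer parts of
$$
\log\max\Big(e^{-2m\Theta},\ \sup_{Q_l}|\widetilde G(z';\cdot,y)|\Big),\qquad l\le m,\quad z'\in\{0,z\}.
$$
For separated cubes there are at most $(4m\Theta)^{2m}$ classes. Let $S_i$ be the class of $y_i$. With probability at least $1-\Theta^{-3}$, the following hold:

- The cubes are $\sqrt\delta$-separated.
- All $|S_i|\ge e^{-\Theta^{0.15}}|Q_i|$. Indeed, given the other points, the smaller classes have total measure at most $C(4m\Theta)^{2m}e^{-\Theta^{0.15}}$.
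- All $\log|G(y_i,y_l)|\ge-L$ for $i\ne l$, by Lemma 3.2(b) and (3.4).

Set $u=\min(\log|G|,\Theta)-\Theta^{0.9}$. On this event, Lemma 4.2 shows that the sum of $u$ around each cycle of distinct sample points is non-positive.

Let $\psi^i(x)$ be the maximum of $0$ and all sums
$$
u(x,y_{i_1})+u(y_{i_1},y_{i_2})+\dots+u(y_{i_{l-1}},y_{i_l})
$$
with distinct indices at most $i$. Closing the part inside the sample by one edge shows that $\psi^m\le2L$ on the event. Always $\psi^m\le m\Theta$. By construction,
$$
\psi^{i+1}(x)-\psi^i(x)\ge\big(u(x,y_{i+1})+\psi^i(y_{i+1})-\psi^i(x)\big)^+.
$$
Sum over $i$, integrate in $x$ and take expectations. Since $y_{i+1}$ is independent of $\psi^i$, there are $i<m$ and a realization $\psi=\psi^i\le2L$ with
$$
\int_E\int_{B_{k-1}}(u(x,y)+\psi(y)-\psi(x))^+\,dx\,dy\le CL/m.
$$
Replacing $u$ by $\log|G|$ costs at most $C\Theta^{0.9}$, by (3.2). ∎

### 4.3. A harmonic family of weights

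Set
$$
\mathcal S=\{\Re z>-\alpha_{k_0+1},\ |\Im z|<\alpha_{k_0+1}\},\qquad B'=B_{k_0+1},\qquad T(z)=\max\big(T_{k_0},\sqrt{t(z)}\big).
$$
Let $E(z)$ be the intersection of $B'$ with all $E_k$ such that $k\ge k_0+2$ and $T_k\ge T(z)^{1/2}$. Then
$$
|B'\setminus E(z)|\le2\min\big(T(z)^{-b/2},T_{k_0+2}^{-b}\big). \tag{4.8}
$$

**Proposition 4.4 (harmonic weights).** *There are non-negative functions $\psi_z(x)$ and $e_z(x,y)$, harmonic in $z\in\mathcal S$, such that, for almost all $x,y\in B'$ and all $z$,*
$$
\log|G(z;x,y)|\le\psi_z(x)-\psi_z(y)+e_z(x,y), \tag{4.9}
$$
$$
\psi_z\le CT(z)^{1+5a},\qquad \psi_z\le C_{\mathbb A}e^{-2\pi\Re z},\qquad \int_{E(z)}\int_{B'}e_z\,dx\,dy\le CT(z)^{0.92}. \tag{4.10}
$$

*Proof.* For $z'\in\partial\mathcal S$, let $k(z')$ be the least $k\ge k_0+2$ with $t(z')\le T_{k-1}^2$. Then $T_{k-2}\le T(z')\le T_{k-1}$. Proposition 4.3 gives $\psi_{z'}\le T(z')^{1+5a}$, with the integral in (4.7) at most $T(z')^{0.92}$.

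That integral is continuous in $z'$ for fixed $\psi$ and $k$, so $\psi_{z'}$ can be chosen piecewise constant in $z'$. For large $\Re z'$ we may take $\psi_{z'}=0$, because (3.2), (3.3) and Jensen's inequality give $\iint\log^+|G|\le C_{\mathbb A}+C\log t$.

Let $e_{z'}$ be the integrand in (4.7), defined for almost all $x,y\in B'$. Extend $\psi$ and $e$ to $\mathcal S$ by harmonic measure. Seen from $z$, the harmonic measure of $\{|\Re(z'-z)|>l\}$ is at most $Ce^{-2\pi l}$. Almost every $y$ belongs to $E_k$ for all large $k$, so the subharmonic function $\log|G(\cdot;x,y)|$ is bounded above by a multiple of $e^{\Re z}$. The Phragmén–Lindelöf principle gives (4.9).

The bounds on $\psi$ follow from the decay of harmonic measure and $T(z')\le T(z)e^{|\Re(z'-z)|/2}$. So does the contribution to the last bound from points with $T(z')\ge T(z)^{1/2}$, since there $E(z)\subset E_{k(z')}$. The remaining points satisfy $\Re(z-z')\ge\log T(z)$ and have harmonic measure at most $CT(z)^{-2\pi}$. For these points and $y\in E(z)$, we have $\int e_{z'}dx\le CT(z)^2$. ∎

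## 5. Rigidity of rescaled weights

Put $\rho(z)=\operatorname{dist}(z,\partial\mathcal S)$ and $r(x)=\operatorname{dist}(x,\partial B')/100$. Define the local slope
$$
\tau(z,x)=\frac1{r(x)}\Big\langle\big|\psi_z-\langle\psi_z\rangle_{B(x,r(x))}\big|\Big\rangle_{B(x,r(x))}.
$$
Consider a sequence of our controllers with $\omega_j\to\infty$, points $z_j,x_j$ and numbers $\tau_j>0$. Write $\rho_j=\rho(z_j)$, $r_j=r(x_j)$, $T=T(z_j)$ and $N_j=\tau_jr_j$.

**Assumptions.**

- $(\mathcal A_1)$ $\tau_j\ge T^{1-2a}$, $\ \tau_j^2\ge t(z_j)$ and $r_j^{2n+1}\ge T^{-a}$.
- $(\mathcal A_2)$ $\tau(z,x)\le C\tau_j$ for $|z-z_j|\le\rho_j/2$ and $|x-x_j|\le50r_j$.
- $(\mathcal A_3)$ $s(z_j+\rho_j\sigma/8)/\tau_j^2\to\mathfrak s(\sigma)$ locally uniformly for $|\sigma|<4$, where $\mathfrak s$ is zero or non-constant.

With $z=z_j+\rho_j\sigma/8$, set
$$
\psi_j(\sigma,x)=N_j^{-1}\big(\psi_z(x_j+r_jx)-\langle\psi_z\rangle_{B(x_j,r_j)}\big).
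$$

**Proposition 5.1 (rigidity).** *Along a subsequence, $\psi_j(\sigma,\cdot)$ converges in $L^1(B)$, uniformly for $|\sigma|\le2$, to $\psi(\sigma,\cdot)\in W^{1,3/2}(B)$. Moreover:*

(a) *If $\mathfrak s\equiv0$, then $\psi$ is independent of $\sigma$.*

(b) *Otherwise, $\mathfrak s(0)\notin(-\infty,0)$ and $|\nabla\psi(0,\cdot)|^2\le|\mathfrak s(0)|/\min(d_1,d_2)$ almost everywhere.*

The proof uses the following test functions twice.

**Lemma 5.2 (Gaussian superpositions).** *Let $A_j$ and $\zeta_j$ be holomorphic on a fixed neighbourhood of $0\in\mathbb C^n$. Suppose that the $A_j$ are uniformly bounded, that $\Lambda_j\to\infty$, and that $\zeta_j\to\zeta$ uniformly, where $\zeta(\theta)=\zeta^0+iL\theta+O(|\theta|^2)$. For small fixed $\theta_0$, put*
$$
v_j(x)=\int_{\theta\in\mathbb R^n,\ |\theta|\le\theta_0}A_j(\theta)e^{-\Lambda_j(\zeta_j(\theta)\cdot x+\theta^2/2)}d\theta.
$$
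*Then, uniformly for small real $x$,*
$$
\Lambda_j^{-1}\log(|v_j|+|\nabla v_j|)\le-\Re\big(\zeta^0\cdot x+\tfrac12LL^Tx\cdot x\big)+C|x|^3+o(1).
$$

*Proof.* Deform the contour by $\theta\mapsto\theta-i\chi(\theta)L^Tx$, where $\chi=1$ for $|\theta|\le\theta_0/2$ and $\chi=0$ near $|\theta|=\theta_0$. On the inner part, the limiting phase is
$$
\zeta^0\cdot x+\tfrac12LL^Tx\cdot x+\tfrac12\theta^2+O(|x||\theta|^2+|x|^3).
$$
On the outer part, its real part is at least $\theta_0^2/8-C|x|$. ∎

*Proof of Proposition 5.1.* Put
$$
G_j(\sigma;x,y)=r_j^{n-2}G(z;x_j+r_jx,x_j+r_jy),\qquad u_j=N_j^{-1}\log|G_j|.
$$
The scalar function $\operatorname{tr}(\mathsf P_iG_j)$ is a fundamental solution of $N_j^2\kappa_{i,j}(\sigma)-\Delta$, where $\kappa_{i,j}=\kappa_i/\tau_j^2\to\mathfrak s/d_i$.

By $(\mathcal A_2)$, the $\psi_j(\sigma,\cdot)$ are uniformly bounded in $L^1(B(0,40))$. Harnack's inequality gives $e_z\le3e_{z_j}$. Hence
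$$
u_j(\sigma;x,y)\le\psi_j(\sigma,x)-\psi_j(\sigma,y)+\bar e_j(x,y), \tag{5.1}
$$
where $\bar e_j$ is the rescaling of $3e_{z_j}/N_j$.

From $(\mathcal A_1)$ and (4.10), $N_j\ge T^{1-3a}$ and $|\psi_j|\le CT^{8a}$. The integral of $\bar e_j$, with $y$ restricted to the rescaled $E(z_j)$, is at most $T^{-0.07}$. Let $\mathcal E_j$ be the set of those $y$ for which $\int\bar e_j(x,y)dx\le T^{-0.03}$. Since $9a<b/2$, (4.8) gives
$$
\int_{B(0,40)\setminus\mathcal E_j}(1+|\psi_j|)\to0. \tag{5.2}
$$

**Step 1. Compactness.** Fix $\sigma$. For $y\in\mathcal E_j\cap B(0,30)$, apply Lemma 3.1(c) to $e^{N_j\psi_j(y)}G_j(\cdot,y)$ on an annulus about $y$. With Lemma 3.2(a), this gives $\psi_j(y)\le C$.

Next choose $y\in\mathcal E_j$ with $28<|y|<29$ and $|\psi_j(y)|\le C$. The same lemmas and Lemma 3.1(b) show that $u_j(\cdot,y)^-$ is uniformly exponentially integrable on $B(0,25)$. By (5.1) and (5.2), the $\psi_j$ are uniformly integrable there. Their weak limits are bounded above and bounded in $L^6$, uniformly in $\sigma$. Harmonicity gives equicontinuity in $\sigma$, so a subsequence converges weakly to $\psi(\sigma,\cdot)$ for all $\sigma$.

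To prove strong convergence for fixed $\sigma$, we may pass to further subsequences. Compactness of $\Gamma$-convergence [4, Theorem 8.5] gives an upper semicontinuous $\psi^*$ with two properties. First, $\limsup\psi_j(y_j)\le\psi^*(y)$ whenever $\mathcal E_j\ni y_j\to y$. Second, if $\psi^*(y)>-\infty$, some such sequence satisfies $\psi_j(y_j)\to\psi^*(y)$.

By (5.2), $\psi\le\psi^*$ almost everywhere. For a sequence $y_j$ of the second kind, Lemma 3.1(c) on arbitrarily small balls gives
$$
\limsup u_j(x_j',y_j)\le\psi^*(x)-\psi^*(y)\quad\text{whenever }x_j'\to x\ne y. \tag{5.3}
$$
Let $A_\varrho=\{\varrho<|x-y|<2\varrho\}$. Upper semicontinuity, (5.3) and Lemmas 3.1(b) and 3.2(a) show that
$$
\lim_{\varrho\to0}\limsup_j\langle u_j(\cdot,y_j)^-\rangle_{A_\varrho}=0.
$$
By (5.1), $\liminf_{\varrho\to0}\langle\psi\rangle_{A_\varrho}\ge\psi^*(y)$. Thus $\psi=\psi^*$ almost everywhere. It follows that $(\psi_j-\psi)^+\to0$ in $L^1$, and the weak convergence is strong. Poisson's formula then gives
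$$
\int_{B(0,20)}\sup_{|\sigma|\le2}|\psi_j-\psi|\,dx\to0. \tag{5.4}
$$

**Step 2. A differential inequality.** Fix $\sigma$ and put $\kappa=\mathfrak s(\sigma)/d_1$. Suppose a quadratic polynomial touches $\psi^*$ from above at $y$, with gradient $p$ and Hessian $\mathsf H$. We claim that
$$
\mathsf Hp\cdot p+\mathsf Hq\cdot q\ge0 \tag{5.5}
$$
whenever $p,q\in\mathbb R^n$ are linearly independent and $\zeta^0=p+iq$ satisfies $(\zeta^0)^2=\kappa$.

Otherwise, $\mathsf H'=\mathsf H+cI$ gives equality for some $c>0$. This equality is the compatibility condition for a real symmetric $\mathsf S$ with $\mathsf Sq=\mathsf H'p$ and $\mathsf Sp=-\mathsf H'q$. Then $(\mathsf H'+i\mathsf S)\zeta^0=0$. Takagi's factorization gives $\mathsf H'+i\mathsf S=LL^T$ with $L^T\zeta^0=0$.

By the implicit function theorem, we can solve $\zeta_j(\theta)^2=\kappa_{1,j}$ in the form
$$
\zeta_j(\theta)=\zeta^0+iL\theta+f_j(\theta)\overline{\zeta^0},\qquad f_j\to f=O(|\theta|^2).
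$$
Use Lemma 5.2 with $A_j=1$ and $\Lambda_j=N_j$. Then $(N_j^2\kappa_{1,j}-\Delta)v_j=0$ and $v_j(0)\asymp N_j^{-n/2}$. Test the equation for $\operatorname{tr}(\mathsf P_1G_j(\cdot,y_j))$ with $(\chi v_j)(\cdot-y_j)$, where $\chi$ is a cutoff near zero. On a sufficiently small fixed annulus, (5.3) and Lemma 5.2 make the commutator term exponentially small in $N_j$. This contradicts the size of $v_j(0)$ and proves (5.5).

**Step 3. Sobolev regularity.** Suppose $\kappa$ is zero or non-real. This holds for a dense set of $\sigma$. For $p\ne0$, write $l=|p|$ and $e=p/l$. The solutions of $(p+iq)^2=\kappa$ are
$$
q=\frac{\Im\kappa}{2l}e+q',\qquad q'\perp e,\qquad |q'|^2=\Xi(l):=l^2-\Re\kappa-\frac{(\Im\kappa)^2}{4l^2}. \tag{5.6}
$$
Set $\mathfrak a=(\Xi^+)^{(n-1)/2}$. When $\mathfrak a(l)>0$, averaging (5.5) over $q'$ gives
$$
\mathfrak a'(l)\,\mathsf He\cdot e+\frac{\mathfrak a(l)}l(\operatorname{tr}\mathsf H-\mathsf He\cdot e)\ge0. \tag{5.7}
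$$

Let $w(x)=\sup_{|y|\le20}(\psi^*(y)-|x-y|^2/\epsilon)$. For small $\epsilon$, the supremum is attained in the interior when $|x|\le15$. The function $w$ is semiconvex, decreases to $\psi^*$ as $\epsilon\to0$, and satisfies (5.7) at its points of second differentiability. We deduce that
$$
\operatorname{div}\big(\mathfrak a(|\nabla w|)\nabla w/|\nabla w|\big)\ge0\quad\text{in distributions.} \tag{5.8}
$$
Indeed, replace $\mathfrak a$ by $\vartheta(\mathfrak a)$, where $\vartheta$ is smooth, vanishes on $[0,\epsilon']$, is the identity beyond $2\epsilon'$, and satisfies $0\le\vartheta'\le C$. The resulting vector field has a non-negative symmetric Jacobian. By mollification of $w$ and Fatou's lemma, its distributional divergence dominates its pointwise divergence. By (5.7), the latter is at least
$$
-C\,1_{\{0<\mathfrak a<2\epsilon'\}}(\mathfrak a/l)|D^2w|.
$$
This tends to zero in $L^1_{\rm loc}$ as $\epsilon'\to0$, because $\mathfrak a/l$ is locally bounded for the chosen $\kappa$.

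Take a constant $A\ge1+\sup\psi^*$ and test (5.8) with $\chi^n(A-w)^{1-n}$. Since $l\mathfrak a\ge cl^n-C$ and $\mathfrak a\le C(1+l^{n-1})$, Young's inequality yields
$$
\int\chi^n|\nabla w|^n(A-w)^{-n}\le C.
$$
The $L^6$ bound and Hölder's inequality now bound $\psi(\sigma,\cdot)$ in $W^{1,3/2}(B(0,10))$. The bound is uniform, and it extends to every $\sigma$ by continuity.

**Step 4. Linearization.** Expand $\psi(\sigma,\cdot)=\Re\sum_l\sigma^l\psi^{(l)}$. The coefficients have $W^{1,3/2}$ norms at most $C3^{-l}$. Each is $L^1$-differentiable almost everywhere [6], with mean difference quotients dominated by the maximal function of its gradient. Hence, for almost every $y\in B$, the function
$$
Z(\sigma)=\sum_l\sigma^l\nabla\psi^{(l)}(y)
$$
is holomorphic for $|\sigma|<3$, and
$$
\Big\langle\sup_{|\sigma|\le2}\big|\psi(\sigma,x)-\psi(\sigma,y)-\Re Z(\sigma)\cdot(x-y)\big|\Big\rangle_{B(y,\varrho)}=o(\varrho).
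$$
By (5.2) and (5.4), along a subsequence almost every $y$ lies in $\mathcal E_j$ for large $j$ and satisfies $\psi_j(\cdot,y)\to\psi(\cdot,y)$ uniformly. Fix such a $y$.

Choose $\varrho_j\to0$ sufficiently slowly, so that in particular $\Lambda_j=N_j\varrho_j\to\infty$. For $i=1$ or $2$, put
$$
g_j(\sigma,x)=\varrho_j^{n-2}\operatorname{tr}\big(\mathsf P_iG_j(\sigma;y+\varrho_jx,y)\big).
$$
Then (5.1) and Lemma 3.1(c) give
$$
(\Lambda_j^2\kappa_{i,j}-\Delta)g_j=\delta_0,\qquad \Lambda_j^{-1}\log|g_j|\le\Re Z(\sigma)\cdot x+o(1). \tag{5.9}
$$
The bound is uniform for $|\sigma|\le2$ and $x$ in compact subsets of $B\setminus\{0\}$.

**Step 5. The characteristic sets do not move.** We claim that
$$
\Sigma_i(\sigma)=\{\xi\in\mathbb R^n:d_i(Z(\sigma)+i\xi)^2=\mathfrak s(\sigma)\}
$$
is independent of $\sigma$ for $|\sigma|<2$. Otherwise, for some real $\xi$, the function
$$
P(\sigma)=\mathfrak s(\sigma)/d_i-(Z(\sigma)+i\xi)^2
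$$
has an isolated zero. Surround it by a small circle $\gamma$ on which $P\ne0$.

For $\sigma\in\gamma$, use Lemma 5.2 with
$$
\zeta_j=Z(\sigma)+i(\xi+\theta),\qquad A_j=(\kappa_{i,j}-\zeta_j^2)^{-1}.
$$
Here $L=I$, and the estimates are uniform on $\gamma$. The function $f_j=(\Lambda_j^2\kappa_{i,j}-\Delta)v_j$ extends holomorphically inside $\gamma$, since the denominator cancels. Testing (5.9) with $\chi v_j$ gives
$$
v_j(\sigma,0)=\int g_j\chi f_j\,dx+O(e^{-c\Lambda_j}).
$$
The integral on the right is holomorphic inside $\gamma$. The left side equals $(2\pi/\Lambda_j)^{n/2}(P(\sigma)^{-1}+o(1))$. Multiplying by $P'$ and integrating over $\gamma$ gives $\oint_\gamma P'/P=0$, a contradiction.

**Step 6. Conclusion.** If $\mathfrak s\equiv0$, the set $\Sigma_1(\sigma)$ has diameter $2|\Re Z(\sigma)|$. A harmonic vector function of constant modulus is constant. Thus $\nabla_x\psi$ is independent of $\sigma$, and the normalization of the mean proves (a).

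Now let $\mathfrak s$ be non-constant. Suppose that $\mathfrak s(0)<0$, or that $|\Re Z(0)|^2>|\mathfrak s(0)|/\min d_i$. By (5.6), both $\Sigma_i$ are spheres of positive radius and dimension at least $n-2$. This is also immediate when $\Re Z(0)=0$ and $\mathfrak s(0)<0$.

Differentiating the equation for $\Sigma_1$ gives $Z'(\sigma)\cdot(\xi-\xi')=0$ for all $\xi,\xi'\in\Sigma_1$. These differences span at least a hyperplane. Hence $Z(\sigma)=Z(0)+w(\sigma)e$, with a real unit vector $e$ and a non-constant holomorphic function $w$. For fixed $\xi_i\in\Sigma_i$,
$$
d_1(Z(0)+we+i\xi_1)^2=d_2(Z(0)+we+i\xi_2)^2
$$
for infinitely many values of $w$. Comparing leading coefficients gives $d_1=d_2$. This contradiction proves (b). ∎

## 6. Proof of Theorem 2.1

Fix $\mathsf m=1+10n/a$ and a large constant $A$.

**Step 1. A bound on the slope.** We show that, for large $\omega$,
$$
\tau(z,x)\le\frac{A\,T(z)}{\rho(z)\,r(x)^{\mathsf m}}\quad\text{on }\mathcal S\times B'. \tag{6.1}
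$$
Call $(z,x)$ *steep* if $\tau\rho\ge A\sqrt t$, and put $F=\tau\rho\,t^ar^{\mathsf m}$. For each controller, $F$ is bounded by (4.10).

Suppose (6.1) fails along a sequence. Then there are steep pairs with $F\ge T_{k_0}$. Choose one, $(z_j,x_j)$, at which $F$ is also at least half its supremum over steep pairs. Put $\tau_j=\tau(z_j,x_j)$.

Steepness and $F\ge T_{k_0}$ give $\tau_j\ge T^{1-2a}$. By (4.10), $1\le F\le CT^2r_j^{\mathsf m-1}$. Thus $(\mathcal A_1)$ holds. A neighbouring pair is either not steep or has $F\le2F(z_j,x_j)$, and both cases give $(\mathcal A_2)$. After extracting a subsequence, there are two possibilities.

*Suppose $t(z_j)/\tau_j^2$ has a positive limit.* Steepness bounds $\rho_j$ below, so $(\mathcal A_3)$ holds with non-constant $\mathfrak s$ and $|\mathfrak s(0)|\le C/A^2$. Proposition 5.1(b) gives
$$
1=\langle|\psi(0,\cdot)|\rangle_B\le C/A,
$$
where $C$ does not depend on $A$. This is impossible for large $A$.

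*Suppose $t(z_j)/\tau_j^2\to0$.* Proposition 5.1(a) gives
$$
\tau(z,x_j)=(1+o(1))\tau_j\qquad\text{for }|z-z_j|\le\rho_j/4.
$$
The factor two in the choice of $(z_j,x_j)$ may be replaced by $1+1/j$, and we do so.

If $\rho_j\to0$, move $z_j$ inward by $\rho_j/4$, diagonally near a corner. This multiplies $\rho$ by at least $9/8$ and changes $t$ by a factor $1+o(1)$. If instead $\rho_j\ge c$, move $z_j$ to the right by $\rho_j/4$. This does not decrease $\rho$, increases $t$ by a fixed factor, and leaves $\tau\rho/\sqrt t\to\infty$. In either case the new pair is steep and $F$ increases by a fixed factor, a contradiction.

**Step 2. The last exceptional scale is $k_0=0$.** Write $T=T_{k_0}$ and $E^*=B'\cap\bigcap_{k\ge k_0+2}E_k$. Let $\mathcal R'\subset\mathcal S$ be the $c\mu_{k_0}$-neighbourhood of $\mathcal R_{k_0}$. Choose equally spaced concentric balls $B_{k_0}\subset B^1\subset B^2\subset B'$.

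For $z\in\mathcal R'$, we have $E(z)=E^*$. Put $\widetilde\psi_z=\psi_z-\langle\psi_z\rangle_{B_0}$. By (6.1), a chain of balls and (3.4),
$$
\|\widetilde\psi_z\|_{L^1(B^2)}\le T^{1+o(1)}.
$$
Let $\bar e_z(y)=\int e_z(x,y)dx$. Applying Lemma 3.1(c) to $H$, with (3.2) and (4.9), gives
$$
\sup_{B^1}\log^+|H(z;\cdot,y)|\le T^{o(1)}\big(T+\widetilde\psi_z^-(y)+\bar e_z(y)\big). \tag{6.2}
$$

Choose $y_0\in E^*\cap B_0$ with $|\widetilde\psi_z(y_0)|\le T^{1+o(1)}$ and $\bar e_z(y_0)\le CT^{0.92}$. By (6.2) and Lemma 3.2(b), $\log|G(z;\cdot,y_0)|\ge-T^{1+a/2}$ on $B_{k_0}$ outside a set of measure $T^{-2}$. Since $|\widetilde\psi_z|\le T^2$, (4.9) implies
$$
\int_{B_{k_0}}\big(\widetilde\psi_z^--2T^{1+a/2}\big)^+\le CT^{0.92}.
$$

The area of $\mathcal R'$ is $O(\log T)$. Apply the sub-mean value inequality in $z$ to $\log^+|H|$ and use (6.2). On $E^*\cap B_{k_0}$ we obtain
$$
h_{k_0}\le T^{o(1)}(T^{1+a/2}+f),\qquad f\ge0,\qquad \int f\le T^{0.93}.
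$$
With (4.8), this gives
$$
|B_{k_0}\setminus E_{k_0}|\le T^{-0.07}+2T_{k_0+2}^{-b}<T^{-b}.
$$
Thus $(\mathcal P_{k_0})$ holds, and the definition of $k_0$ forces $k_0=0$.

**Step 3. Contradiction.** Take $z_j=0$, $x_j=0$ and $\tau_j=\sqrt{\omega_j}$. Since $k_0=0$, Assumptions $(\mathcal A_1)$ and $(\mathcal A_2)$ hold, the latter by (6.1). Assumption $(\mathcal A_3)$ holds with non-constant $\mathfrak s$ and $\mathfrak s(0)=-1/2$. This contradicts Proposition 5.1(b). ∎

## 7. Proof of Theorem 2.2

Increasing $M$ and shifting $\mathbf F$, it suffices to obtain exponential stability. Put $R(s)=(s-\mathsf D\Delta)^{-1}$ for $\Re s\ge0$.

Let $\mathcal J$ be the class of compact operator valued functions that are continuous for $\Re s\ge0$, holomorphic inside, real for real $s$, and tend to zero at infinity. Call an open set $U\subset\Omega$ *admissible* if some $J=1_UJ1_{U^c}\in\mathcal J$ satisfies
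$$
\|Y\|\le C\|Y-R(s)(I-J(s))\mathsf VY\| \tag{7.1}
$$
for all $Y\in\mathbf H$, all $\Re s\ge0$, and all $\mathsf V$ vanishing on $U$ with $\|\mathsf V\|_\infty\le M$. Injectivity for each $(s,\mathsf V)$ is enough. Indeed, $R$ is compact and vanishes at infinity, and the set of $\mathsf V$ is weak-star compact.

### 7.1. Moving a source across an annulus

**Lemma 7.1 (multipole cancellation).** *Let $B^1\subset B^2\Subset\Omega$ be concentric balls of radii $r_1$ and $r_2=r_1+\ell$, and put $A=B^2\setminus B^1$. There are $\ell_0,C_1$, depending only on $n,r_1,\mathsf D$, such that the following holds for $\ell\le\ell_0$. For each $\epsilon>0$, there are $J_\epsilon=1_{B^1}J_\epsilon1_A\in\mathcal J$ and weights $0<w_s\le1$ on $A$ such that $W=R(I-J_\epsilon)g$ satisfies*
$$
\|W\|_{L^2(\Omega\setminus B^2)}\le\epsilon\|w_sg\|,\qquad \|w_sW\|_{L^2(A)}\le(C_1\ell+\epsilon)\|w_sg\|
$$
*for every $g$ supported in $A$.*

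*Proof.* Consider a component with diffusion $d$ and a spherical harmonic of degree $k$. For $n=1$ these are the even and odd parts. Normalize the regular radial solution by $\phi_k(s,r)\sim r^k$ at zero. Its Bessel product formula gives $r^k\le|\phi_k|\le r^ke^{C\sqrt{|s|}}$.

Choose $\chi\in C_c^\infty(0,r_1)$ with $\int\chi r^{n-1}dr=1$, and set
$$
T_kg=\frac{\chi}{\phi_k}\int g\phi_kr^{n-1}dr.
$$
Let $v^D$ and $v^C$ be the Dirichlet solutions in $B^2$ with sources $g$ and $g-T_kg$. By Green's formula, $v^C$ has zero Cauchy data at $r_2$.

Put $q=q_{d,k}=\big(s/d+(1+k(k+n-2))/r^2\big)^{1/2}$. Let $w'=\beta w$ and $w(r_2)=1$, with $\beta\ge0$. We claim that
$$
\sup_{[r_1,r_2]}w(|v'|+|qv|)\le C\int_{r_1}^{r_2}w|g|\,dr \tag{7.2}
$$
holds for $v^C$ if $\Re q\le\beta$, and for $v^D$ if $\Re q\ge\max(\beta-1,1/\ell)$.

Indeed, $v_\pm=v'\pm qv$ satisfy
$$
v_\pm'=\pm qv_\pm-g/d+O(|v_+|+|v_-|).
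$$
For $v^C$, integrate both equations inward. For $v^D$, integrate $v_+$ inward and $v_-$ outward. Here $v_+=v_-$ at $r_2$. The energy identity in $B^1$ places the argument of $v'\bar v$ at $r_1$ between $0$ and $\arg s$, so $|v_-|\le|v_+|$ there. The resulting round trip has gain at most $e^{\ell-1}<1$. The error terms are absorbed for small $\ell$.

We now multiply $T_k$ by filters $f=\exp(-\delta s^{2/3})$. Then $fT_k\in\mathcal J$, $|f|\le1$, and $f\to1$ locally uniformly as $\delta\to0$. The source $g-fT_kg$ gives $v=fv^C+(1-f)v^D$.

*Equal diffusions.* Use $fT_k$ for $k\le N$, zero for $k>N$, and $\beta=\Re q_{d,N}$. For large $N$, (7.2) holds for all $k>N$. For $k\le N$, it holds for both $v^C$ and $v^D$ when $|s|$ is large. On the remaining bounded set of frequencies, choose $\delta$ so small that $(1-f)v^D$ also satisfies (7.2).

*One dimension.* Let $d_+>d_-$ be the diffusions, and use filters $f_+,f_-$ on the corresponding components. Choose $S$ so that $\Re q_{d_\pm}\ge1/\ell$ for $|s|\ge S$. Then choose, in this order:

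- $f_-$, so that $(1-f_-)v^D$ is negligible for $|s|\le S$;
- $S'\ge S$, so that $f_-v^C$ is negligible for $|s|\ge S'$, even after multiplication by $e^{C\sqrt{|s|}}$;
- $f_+$, so that $(1-f_+)v^D$ is negligible for $|s|\le S'$.

Then (7.2) holds for both components, with $\beta=\Re q_{d_-}$ for $|s|\le S'$ and $\beta=\Re q_{d_+}$ otherwise.

Let $W_0$ be the resulting Dirichlet solution in $B^2$, extended by zero. By (7.2), $\|wW_0\|_{L^2(A)}\le C_1\ell\|wg\|$. The energy estimate gives
$$
\|W-W_0\|\le C(1+|s|)^{-1/2}\|\partial_rW_0\|_{H^{-1/2}(\partial B^2)}.
$$
The right side can be made at most $\epsilon\|wg\|$. Modes $k>N$ gain a factor $N^{-1/2}$, and large frequencies gain $|s|^{-1/2}$. In the remaining range, the flux is $(1-f)(v^D)'(r_2)$, which is small by the choice of the filters. ∎

### 7.2. Every small ball is admissible

Fix $\ell\le\ell_0$ with $MC_1\ell\le1/2$. Suppose $B^1\subset U$ and $U'=U\cup B^2$ is admissible, with operator $J'$. Set
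$$
J=1_UJ'+J_\epsilon1_{B^2\setminus U}(I+J').
$$
Assume $Y=R(I-J)\mathsf VY$, where $\mathsf V=0$ on $U$. Put
$$
g=1_{B^2\setminus U}(I+J')\mathsf VY,\qquad W=R(I-J_\epsilon)g,\qquad \widetilde Y=Y-1_{B^2}W.
$$
Then
$$
\widetilde Y-R(I-J')1_{(U')^c}\mathsf V\widetilde Y=1_{\Omega\setminus B^2}W.
$$
Thus $\|\widetilde Y\|\le C\epsilon\|wg\|$, and
$$
\|wg\|\le M\|wW\|_{L^2(A)}+C\|\widetilde Y\|\le(\tfrac12+C\epsilon)\|wg\|.
$$
For small $\epsilon$ this gives $g=0$ and $Y=0$. Hence $U$ is admissible.

By compactness of $R(0)$, there is a compact $K\subset\Omega$ with $\|R(s)1_{\Omega\setminus K}\|\le1/(2M)$. Every open $U\supset K$ is admissible with $J=0$.

Take $r_1$ small and $\ell\le r_1$. Starting from $B(x_0,r_1)\subset\mathcal O$, add finitely many balls $B(x_i,r_1+\ell)\Subset\Omega$, with $|x_{i+1}-x_i|\le\ell$, until $K$ is covered. Removing them in reverse order shows that $U=B(x_0,r_1)$ is admissible.

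### 7.3. Realization with one control

Inequality (7.1) is stable under uniform approximation of $J$. We may therefore take $J$ to be a polynomial in $(s+1)^{-1}$ without constant term. Its coefficients may be taken of finite rank, with real kernels in $C_c^\infty(U)\otimes C_c^\infty(\Omega\setminus\overline U)$. Then
$$
(u_0,v_0)=-J(s)(s-\mathsf D\Delta)Y
$$
is a proper finite dimensional system with bounded operators and sole eigenvalue $-1$.

Let $P,P'$ be real orthogonal projections onto finite dimensional subspaces of $C_c^\infty(U)$ that contain the ranges of $u_0$ and $v_0$. Define the controller by
$$
v=-\gamma PY_2+\xi_2,\qquad \xi_2'=\gamma(\beta_0P\Delta Y_2+v_0),
$$
$$
u=-\gamma'P'(Y_1-v)+\xi_1,\qquad \xi_1'=\gamma'(\eta_0P'\Delta(Y_1-v)+u_0).
$$

Consider a closed-loop eigenvector with eigenvalue $s$, where $\Re s\ge0$. Put $\widetilde Y=(Y_1-v,Y_2)$, so that $(u_0,v_0)=-J\mathsf C\widetilde Y$. Since $c_{21}=1$ on $U$,
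$$
(s+\gamma)v=\gamma\big(v_0-P(\mathsf C\widetilde Y)_2\big).
$$
Thus $\|v\|+\|sv\|/\gamma\le C\|\widetilde Y\|$, and
$$
e_2:=v+1_U(\mathsf C\widetilde Y)_2-v_0=(1_U-P)(\mathsf C\widetilde Y)_2-sv/\gamma.
$$
Because $R(0)$ is compact and $\|sR(s)\|\le1$, large $P$ and $\gamma$ give $\|R(s)(0,e_2)\|\le\epsilon\|\widetilde Y\|$.

In $U$, the first equation for $\widetilde Y$ has source $u+g$, where
$$
g=1_U(\mathsf C\widetilde Y)_1+c_{11}v-(s-\eta_0\Delta)v,\qquad \|g\|\le C_{P,\gamma}\|\widetilde Y\|.
$$
The same argument, with $P'$ and $\gamma'$ chosen afterwards, gives $\|R(s)(e_1,0)\|\le\epsilon\|\widetilde Y\|$ for $e_1=u+g-u_0$. All choices are independent of $\mathsf C\in\mathcal C_M$. Finally,
$$
\widetilde Y-R(I-J)1_{U^c}\mathsf C\widetilde Y=R(e_1,e_2).
$$
For small $\epsilon$, (7.1) forces $\widetilde Y=0$. Then $v$, $u$, $Y$ and all controller states vanish.

The closed-loop generator has compact resolvent, generates an analytic semigroup, and has no eigenvalue with $\Re s\ge0$. It is therefore exponentially stable. ∎
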